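# Provable Limits of Task-Specific Prompts: How Much Covariance Can a Prompt Carry?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. (2025) showed that, in multi-task in-context linear regression, a task-specific prompt and prediction head can supply the mean of each task prior. We ask how much of the covariance they can supply. We study attention-only models with $L$ layers, $H$ attention heads, $m$ prompt tokens and $n$ demonstrations. The model serves a polynomially large family of tasks with independent random rank-$r$ covariances in dimension $d$. Its parameters have unrestricted norm and precision.

With few attention heads, each token is worth one eigenvector. Take token dimension $d+1$, fix $m$ and the spectrum $(\lambda_j)$, and let $n\to\infty$ with $LHn^2\log d=o(d)$. The optimal excess loss of linear attention tends to $\sum_{j>m}\lambda_j$ at every depth $L\ge2$, and to $\sum_j\lambda_j$ at depth one. The lower bound $\sum_{j>m}\lambda_j$ also holds for softmax attention.

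With many attention heads, depth replaces prompt length. Take token dimension $9d$, $H\ge16md$, noiseless labels and a flat spectrum. The optimal loss of linear attention lies between $(1-n/d)e^{-CmL/r}$ and $e^{-cmL/r}$, provided $m\le cr$, $L\ge C$ and $C(r+mL/r)\le n\le d/2$.

## 1 Introduction

In-context learning (ICL) draws on two sources of information. The demonstrations describe the current problem, and a prompt describes the population from which that problem was drawn. With shared weights $\mathcal W$, and a prompt $P_k$ and prediction head $h_k$ for task $k$, the training problem is

$$\inf_{\mathcal W,\,(P_k,h_k)_k}\ \mathbb E\big[(y-f_{\mathcal W}(Z;P_k,h_k))^2\big].$$

Chang et al. (2025) analyze this problem for one linear attention layer and Gaussian priors $\mathcal N(\mu_k,\Sigma_k)$. Their strongest predictor removes each mean $\mu_k$ and attains what they call the *fully decoupled loss*. That loss depends on the covariances only through their average.

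Averaging can discard most of the prior. If each $\Sigma_k$ has rank $r\ll d$, a learner who knows it needs only $r$ noiseless examples. The average may be nearly isotropic, and using it then takes order $d$ examples. This leads to three questions.

- **Q1.** Is the fully decoupled loss the best that one layer can do?
- **Q2.** How much of a task's covariance can $m$ prompt tokens convey to a deeper model?
- **Q3.** Can depth make up for a short prompt?

Counting parameters does not answer these questions, because a real number can hold arbitrarily many bits. What matters is how many of those bits attention can read.

Our contributions are as follows.

1. **One eigenvector per token.** For token dimension $d+1$, many random tasks, and $1\ll n\ll\sqrt{d/(LH\log d)}$, we find the limiting optimal loss of linear attention. Two single-head layers remove the top $m$ eigenvalues from the loss, and further layers remove no more (Theorems 1 and 2, Corollary 1).
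2. **A length–depth law.** With token dimension $9d$ and order $md$ attention heads, the relevant quantity becomes $mL/r$. For noiseless tasks with a flat spectrum, in the range given in the abstract, we prove upper and lower bounds that are both exponential in it (Theorems 3 and 4, Corollary 2). One token then suffices for relative loss $\varepsilon$ on every noiseless rank-$r$ task, at depth $O(r\log(1/\varepsilon))$ and with $O(r+\log(1/\varepsilon))$ examples.
3. **The status of the fully decoupled loss.** It is not a one-layer lower bound in general, and it can be beaten by a factor approaching $(d+1)/2$ (Proposition 1). In the regime of the first contribution, it is asymptotically optimal for one layer at every prompt length.

## 2 Related work

Linear attention can run preconditioned gradient descent on its demonstrations (von Oswald et al., 2023; Ahn et al., 2023). Our constructions use the label and feature updates from these papers. Nonzero task means are studied by Zhang et al. (2024) and Chang et al. (2025). Takanami et al. (2025) and Kwon et al. (2026) study low-rank tasks for one layer. Our subject is the cost of supplying a different low-rank prior to each task through its prompt.

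The closest limitations of prompting are rank bounds and covering bounds. Wang et al. (2023) and Petrov et al. (2024) identify restrictions on a prompted attention layer. Gupta et al. (2026) show that $m$ prefix vectors add at most $m$ value directions to one layer at a fixed context. Dong et al. (2025) argue, conditionally on a conjecture about task vectors, that one injected vector can express only a rank-one map. Meyer et al. (2025) bound the memory of a prompt at any depth, in terms of an embedding radius and a Lipschitz constant.

Our lower bounds need neither a radius nor a Lipschitz constant. They concern the population ICL loss after all weights have been optimized, and they come with matching constructions. They show when the one-direction-per-token principle survives depth, and give a regime where it fails.

Several tools are classical. We use the sign-pattern bound of Warren (1968) and the sampling argument of Dudley (1978). Zhang and Kileel (2023) give general covering bounds for polynomial images, with a logarithm of the ambient dimension that Theorem 3 needs to avoid. Reading many values from one real number is the bit-extraction idea of Bartlett et al. (1998), used for approximation by Yarotsky (2018). To run it in parallel inside attention, we use Strassen's (1987) degeneration of matrix multiplication into independent scalar products. We also use Kashin's (1977) representation.

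## 3 Setup and Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or operator norm. For $\Sigma\succeq0$, let $\operatorname{top}_s(\Sigma)$ be the sum of its $s$ largest eigenvalues, and let $\operatorname{tail}_s(\Sigma)=\operatorname{tr}\Sigma-\operatorname{top}_s(\Sigma)$.

### 3.1 In-context learning

**Definition 1 (Multi-task ICL).** Draw a task index $k\in[K]$ and then $\beta\sim\mathcal N(\mu_k,\Sigma_k)$. The demonstrations are $X\in\mathbb R^{n\times d}$ and $\mathbf y=X\beta+\xi$. The query is $x$, with label $y=x^\top\beta+\xi_0$. The entries of $X,x$ are independent standard Gaussians, and those of $\xi,\xi_0$ are independent $\mathcal N(0,\sigma^2)$. The index $k$ is known. It is uniform, except in Proposition 1.

**Definition 2 (Random task family).** Fix $r\le d$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, where $\lambda_1\ge\dots\ge\lambda_r>0$ and $\sum_j\lambda_j=1$. Fix arbitrary means $\mu_k$, and set

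$$\Sigma_k=G_k\Lambda G_k^\top/d$$

for independent standard Gaussian matrices $G_k\in\mathbb R^{d\times r}$. The spectrum is *flat* if $\Lambda=I/r$.

Thus $\mathbb E\operatorname{tr}\Sigma_k=1$. For fixed $r$, the nonzero eigenvalues of $\Sigma_k$ tend to the $\lambda_j$ as $d\to\infty$. Put $\lambda_j=0$ for $j>r$, and define

$$\tau(t)=\int_t^\infty\lambda_{\lceil u\rceil}\,du .$$

This is the linear interpolation of the tail sums $\tau(m)=\sum_{j>m}\lambda_j$.

### 3.2 Multi-layer attention

Tokens have dimension $w\ge d+1$. Task $k$ has a prompt $P_k\in\mathbb R^{m\times w}$ and a prediction head $h_k\in\mathbb R^w$. The input is

$$Z_0=\begin{bmatrix}P_k\\ [\,X\ \ \mathbf y\ \ 0\,]\\ [\,x^\top\ \ 0\ \ 0\,]\end{bmatrix}.$$

Write $\bar Z_l$ for the first $N=m+n$ rows of $Z_l$, and $z_l^\top$ for its last row. The layers and the prediction are

$$Z_l=Z_{l-1}+\sum_{a=1}^H\phi\big(Z_{l-1}A_{la}\bar Z_{l-1}^\top\big)\bar Z_{l-1}V_{la},\qquad \hat y=z_L^\top h_k. \tag{1}$$

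The weights $A_{la},V_{la}\in\mathbb R^{w\times w}$ are shared by all tasks. The map $\phi$ is the identity (*linear attention*) or the row-wise softmax.

Linear attention with $w=d+1$ and $m=H=1$ is the architecture of Chang et al. Their one-layer predictor omits the residual term $z_0^\top h_k$. Our lower bounds cover both conventions (Appendix A.1).

### 3.3 Optimizing the attention model

Let $\mathcal L=\mathbb E(\hat y-y)^2$, and call $\mathcal L-\sigma^2$ the *excess loss*. We study

$$\mathcal E=\mathbb E_{G_1,\dots,G_K}\Big[\inf_{(A_{la},V_{la}),\,(P_k,h_k)}\mathcal L\Big]-\sigma^2 .$$

All parameters, including the shared weights, are chosen after the covariances have been drawn. Predicting $x^\top\mu_k$ shows that $\mathcal E\le1$.

## 4 Main Results

### 4.1 The optimal loss with few attention heads

**Theorem 1 (Spectral lower bound).** Consider the family of Definition 2 with $n<d$. For linear or softmax attention,

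$$\boxed{\ \mathcal E\ \ge\ \Big(1-\frac nd\Big)\,\tau\Big(\frac{mw}{d-n}\Big)-C\sqrt\kappa\ }$$

where

$$\kappa=\lambda_1\,\frac{LH}{d}\Big(rN^2+\frac{w^2}{K}\Big)\log(2KLNw).$$

For one linear attention layer, the bound holds with $m$ replaced by $0$ and $N$ by $n$, whatever the actual prompt length.

Depth enters only through the error term. The reason is that the network is linear in its tokens once the attention scores are fixed. When the scores are few compared with $d$, choosing them freely gives little advantage over linear compression of the covariance factor.

The next result attains the leading term.

**Theorem 2 (Two layers).** Consider linear attention with $L=2$, $H=1$, $w=d+1$ and $1\le m\le d$. For any tasks $(\mu_k,\Sigma_k)_{k\le K}$,

$$\boxed{\ \inf\mathcal L-\sigma^2\ \le\ \frac1K\sum_{k=1}^K\Big[\operatorname{tail}_m(\Sigma_k)+\frac{m+1}{n}\big(\operatorname{tr}\Sigma_k+\sigma^2\big)\Big].\ }$$

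Unused layers, heads and coordinates can be set to zero, so the bound also holds for larger models.

**Corollary 1 (One eigenvector per token).** Fix $\Lambda$, $m\ge1$ and $\sigma$. Let $w=d+1$ and $K=d^2$, and suppose that $n\to\infty$ and $LHn^2\log d/d\to0$. For linear attention,

$$\mathcal E\longrightarrow\begin{cases}1&\text{if }L=1,\\[2pt] \sum_{j>m}\lambda_j&\text{if }L\ge2.\end{cases}$$

The first limit holds even if $m$ grows arbitrarily. For softmax attention, $\liminf\mathcal E\ge\sum_{j>m}\lambda_j$.

### 4.2 How far covariance-mean decoupling goes

In Corollary 1, the prediction head can carry the mean, and each token can carry one covariance direction. Using those directions takes a second layer. For a flat spectrum, reaching limiting excess loss $\varepsilon$ takes at least $(1-\varepsilon)r$ tokens. This remains true at depth $d^{0.9}$, for example, when $H=1$ and $n$ grows slowly.

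The fully decoupled loss is achievable by one layer and is at most the loss of predicting the mean. It is therefore asymptotically optimal for one layer in this regime. Proposition 1 of Chang et al. states that it is exactly optimal for every task family. That stronger statement does not hold.

**Proposition 1.** For every $d\ge2$ and $\varepsilon>0$, there are $n$, task probabilities, and $d$ noiseless zero-mean tasks with positive definite covariances with the following property. The fully decoupled loss is at least $(d+1)/2-\varepsilon$ times the loss of a one-layer model with one linear attention head and task-specific prediction heads.

A prediction head can give each task its own step size. The effective preconditioner in their proof therefore depends on the task, whereas the fully decoupled loss uses a shared one.

## 5 Trading Prompt Length for Depth

Theorem 1 says nothing once $H$ is of order $d$. A different bound applies there.

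**Theorem 3 (Any number of attention heads).** Consider linear attention and the family of Definition 2 with a flat spectrum. If $K\ge2LHw$ and $8(m+2)w\le r(d-n)$, then

$$\boxed{\ \mathcal E\ \ge\ \Big(1-\frac nd\Big)\exp\Big(-C\,\frac{L(m+2)w}{r(d-n)}\Big).\ }$$

Informally, each layer reads at most a constant number of bits from each prompt coordinate. Linear attention can reach this rate without any feed-forward block.

**Theorem 4 (Decoding a compressed prior).** There is an absolute constant $C_1$ with the following property. Let $1\le m,s\le d$ and $b\ge C_1$ be integers, and suppose

$$w\ge9d,\qquad H\ge16md,\qquad L\ge5b\lceil s/m\rceil,\qquad n\ge C_1(s+b).$$

There are linear attention weights of rank at most one, and one shared prediction head, depending only on these integers, such that every task $(\mu,\Sigma)$ has an $m$-token prompt with excess loss at most

$$\boxed{\ \operatorname{tail}_s(\Sigma)+C_1\frac sn\big(\operatorname{tail}_s(\Sigma)+\sigma^2\big)+C_14^{-b}\operatorname{top}_s(\Sigma).\ }$$

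**Corollary 2 (Length–depth law).** Consider linear attention with a flat spectrum, $\sigma=0$, $w=9d$, $H\ge16md$ and $K\ge2LHw$. If $1\le m\le cr$, $L\ge C$ and $C(r+mL/r)\le n\le d/2$, then

$$\Big(1-\frac nd\Big)e^{-CmL/r}\ \le\ \mathcal E\ \le\ e^{-cmL/r}.$$

The number of attention heads alone separates the two laws. Fix $\varepsilon>0$ and a flat spectrum with $r\ge9/\varepsilon$. Take $m=1$, $\sigma=0$, $w=9d$ and $K=d^2$, and let $L,n$ be sufficiently large constants. As $d\to\infty$:

- With $H=o(d/\log d)$, Theorem 1 gives $\liminf\mathcal E\ge1-\varepsilon$.
- With $H=16d$, Theorem 4 gives $\mathcal E\le\varepsilon$.

This locates the transition at $H\approx d$, up to a logarithmic factor.

## 6 Discussions

Our results concern what the model can represent, and do not show that training finds the constructions. Theorem 2 uses prompts of large norm. Theorem 4 uses high precision and widely separated scales. Both lower bounds allow these resources.

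We do not treat feed-forward blocks, and we prove no upper bound for softmax. The constants in the exponent of Corollary 2, and the loss between the two head regimes, remain undetermined.

# Appendix

## A Lemmas

We use Gaussian concentration, Dudley's entropy integral, Azuma's inequality, and the following published results.

**Fact 1** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). Any $t\ge q$ real polynomials of degree at most $D$ in $q$ variables realize at most $(8eDt/q)^q$ sign vectors in $\{-,0,+\}^t$. In particular, the number is at most $(8eDt)^q$ for every $t\ge1$.

**Fact 2** (Kashin, 1977; see Lyubarskii and Vershynin, 2010). There is $\Phi\in\mathbb R^{d\times2d}$ with $\|\Phi\|\le C/\sqrt d$ such that every unit vector of $\mathbb R^d$ equals $\Phi v$ for some $v\in[-\frac12,\frac12]^{2d}$.

**Fact 3** (Vershynin, 2018, Theorem 4.6.1, with the tail integrated). If $G\in\mathbb R^{n\times s}$ is standard Gaussian and $u\ge1$, then

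$$\big(\mathbb E\|G^\top G/n-I\|^u\big)^{1/u}\le C\Big(\sqrt{\tfrac{s+u}{n}}+\tfrac{s+u}{n}\Big).$$

### A.1 Reduction to Gaussian approximation

The distribution of the labels depends on the covariance that the model must encode. We remove this dependence by isolating the part of $G_k$ that the demonstrations do not see.

For fixed parameters, task and demonstrations, define $\hat\beta=\mathbb E_x[x\hat y]$. By Bessel's inequality,

$$\mathbb E_x(\hat y-x^\top\beta)^2\ge\|\hat\beta-\beta\|^2. \tag{2}$$

For linear attention, (1) is linear in the query row, so $\hat y=x^\top\hat\beta$ exactly.

Draw independently $X$, $\xi$, a scalar $\rho\sim\chi_r$, and a Haar orthogonal matrix $O=[o_1\cdots o_r]$. Each $\pm\rho o_j$ is a standard Gaussian vector. Hence, given $G_k$, each of

$$\beta_{kj}^\pm=\mu_k\pm\rho\,G_k\Lambda^{1/2}o_j/\sqrt d$$

has law $\mathcal N(\mu_k,\Sigma_k)$. Let $\hat\beta_{kj}^\pm$ be the value of $\hat\beta$ for task $k$ and demonstrations $(X,X\beta^\pm_{kj}+\xi)$. Let $\Delta_k\in\mathbb R^{d\times r}$ have columns $(\hat\beta^+_{kj}-\hat\beta^-_{kj})/2$.

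Put $d'=d-n$. Let $Q\in\mathbb R^{d\times d'}$ be an orthonormal basis of $\ker X$, chosen as a function of $X$. Define

$$\Gamma_k=Q^\top G_k,\qquad B_k=\frac{\sqrt d}{\rho}\,Q^\top\Delta_kO^\top,\qquad \omega=(X,\xi,\rho,O,XG_1,\dots,XG_K).$$

All $2rK$ sets of demonstrations are determined by $\omega$. So is the set $\mathcal B_\omega\subset\mathbb R^{Kd'r}$ of tuples $(B_k)_k$ obtained as the parameters vary. Since $XQ=0$, the $\Gamma_k$ are independent standard Gaussian matrices, independent of $\omega$. Set $g=(\Gamma_k\Lambda^{1/2})_k$.

**Lemma 1.** If $\mathbb E_g\operatorname{dist}(g,\mathcal B_\omega)^2\ge Kd\,\eta$ for almost every $\omega$, then $\mathcal E\ge\eta$.

**Proof.** Fix the $G_k$ and the parameters, and take expectations over $X,\xi,\rho,O$. Apply (2), then $\|u\|^2+\|v\|^2\ge2\|(u-v)/2\|^2$, and then project by $Q^\top$:

$$\begin{aligned}
\mathcal L-\sigma^2&\ge\mathbb E\,\frac1{2rK}\sum_{k,j,\pm}\|\beta^\pm_{kj}-\hat\beta^\pm_{kj}\|^2\\
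&\ge\mathbb E\,\frac1{rK}\sum_k\Big\|\frac{\rho}{\sqrt d}G_k\Lambda^{1/2}O-\Delta_k\Big\|_F^2\\
&\ge\mathbb E\,\frac{\rho^2}{rKd}\sum_k\|\Gamma_k\Lambda^{1/2}-B_k\|_F^2\ \ge\ \mathbb E\,\frac{\rho^2}{rKd}\operatorname{dist}(g,\mathcal B_\omega)^2 .
\end{aligned}$$

The last expression does not involve the parameters. Take the infimum on the left, average over the $G_k$, condition on $\omega$, and use $\mathbb E\rho^2=r$. The infima are measurable, because continuity lets us restrict the parameters to a countable dense set. ∎

Adding a demonstration-independent vector to $\hat\beta$ leaves $\Delta_k$ unchanged. This is why the residual term $z_0^\top h_k$ does not affect our lower bounds.

The lower bounds also hold for the positive definite covariances $\Sigma_k+\delta I$. Add one independent $\mathcal N(0,\delta I)$ vector to all the $\beta^\pm_{kj}$, and include it in $\omega$.

### A.2 Two approximation bounds

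**Lemma 2 (Moving subspaces).** Let $\Psi(\theta)$ be an $M\times p$ matrix of polynomials of degree at most $D\ge1$ in $\theta\in\mathbb R^q$, with $q\ge1$. Let $\Pi_\theta$ project onto its range. If $g\sim\mathcal N(0,T)$, then

$$\Big(\mathbb E\sup_\theta\|\Pi_\theta g\|^2\Big)^{1/2}\le\sqrt{\operatorname{top}_p(T)}+C\sqrt{\|T\|\,q\log(2MpD)} .$$

**Proof.** For $u\ne0$, put $R(\theta,u)=\Psi(\Psi^\top\Psi+u^2I)^{-1}\Psi^\top$. Then $0\preceq R\preceq I$ and $\operatorname{rank}R\le p$. Also $R\to\Pi_\theta$ as $u\to0$, so it suffices to bound $\sup_{\theta,u}\|Rg\|$.

Each entry of $R$ lies in $[-1,1]$. It is a ratio of polynomials of degree at most $2pD$, with a positive denominator. Comparing every entry with every multiple of $M^{-2}$ in $[-1,1]$ takes at most $3M^4$ polynomial signs. Two matrices with the same signs differ by at most $M^{-2}$ entrywise, and so by at most $1/M$ in norm. Fact 1 therefore gives a $1/M$-net $R_1,\dots,R_J$ of the family, with $\log(2J)\le Cq\log(2MpD)$.

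By Ky Fan's inequality, $\mathbb E\|R_ig\|^2=\operatorname{tr}(R_i^2T)\le\operatorname{top}_p(T)$. Moreover, $\|R_ig\|$ is a $\|T\|^{1/2}$-Lipschitz function of a standard Gaussian vector. Concentration and a union bound give

$$\big(\mathbb E\max_i\|R_ig\|^2\big)^{1/2}\le\sqrt{\operatorname{top}_p(T)}+C\sqrt{\|T\|\log(2J)}.$$

The net error is at most $\|g\|/M$, whose $L^2$ norm is at most $\|T\|^{1/2}$. ∎

**Lemma 3 (Polynomial images).** Let $B:\mathbb R^q\to\mathbb R^M$ be polynomial of degree at most $D\ge1$, with $1\le q\le M/8$. If $g\sim\mathcal N(0,I_M)$, then

$$\mathbb E\inf_\theta\|g-B(\theta)\|^2\ge Me^{-C\eta},\qquad \eta=\frac{q\log(2D)}{M}.$$

**Proof.** We may assume that $B$ is not identically zero.

**1. Covering the directions.** Let $0<\varepsilon\le1$. Suppose $J$ nonzero values of $B$ have pairwise angles greater than $\varepsilon$. Write $J=e^{qv}$, and assume first that $v\ge1$.

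A random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. By a union bound, some collection of $t=\lceil2\pi qv/\varepsilon\rceil$ hyperplanes separates all pairs. Here $q\le t\le8qv/\varepsilon$. Composing their linear forms with $B$ and applying Fact 1 gives $e^v\le64eDv/\varepsilon$. Since $v\le e^{v/2}$,

$$J\le(64eD/\varepsilon)^{2q}.$$

This also holds if $v<1$. Hence $\mathcal U=\{\pm B(\theta)/\|B(\theta)\|:B(\theta)\ne0\}$ has an angular $\varepsilon$-net of size at most $2(64eD/\varepsilon)^{2q}$.

Let $\alpha\in[0,\pi/2]$ be the angle from $g$ to $\mathcal U$. Then

$$\inf_\theta\|g-B(\theta)\|^2\ge\|g\|^2-\sup_{u\in\mathcal U}\langle g,u\rangle^2=\|g\|^2\sin^2\alpha. \tag{3}$$

**2. Small $\eta$.** Dudley's integral and Gaussian concentration give $\mathbb E\sup_{u}\langle g,u\rangle^2\le C_0q\log(2D)$ for an absolute constant $C_0$. If $\eta\le1/(2C_0)$, the expectation of (3) is at least $M(1-C_0\eta)\ge Me^{-2C_0\eta}$.

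**3. Large $\eta$.** A spherical cap of angle $2\varepsilon\le1$ has normalized measure at most $(2\varepsilon)^{M-1}$. Since $M-1-2q\ge M/2$,

$$\Pr(\alpha<\varepsilon)\le2(64eD/\varepsilon)^{2q}(2\varepsilon)^{M-1}\le2(128eD)^{2q}(2\varepsilon)^{M/2}.$$

For $\varepsilon=\frac14(128eD)^{-4q/M}$, the right side equals $2^{1-M/2}\le1/8$. The variables $\|g\|$ and $\alpha$ are independent. The expectation of (3) is therefore at least $cM\varepsilon^2\ge cMe^{-C\eta}$. When $\eta>1/(2C_0)$, the prefactor can be absorbed into the exponent. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

**1. The query reads few directions.** Let $J=[I_d\ \ 0]\in\mathbb R^{d\times w}$, so that $z_0=J^\top x$. Fix the parameters and demonstrations. The matrices $\bar Z_l$ do not depend on $x$. Let $E\subset\mathbb R^d$ be the span of the columns of all the matrices $JA_{la}\bar Z_{l-1}^\top$.

The query's scores in head $(l,a)$ are

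$$x^\top JA_{la}\bar Z_{l-1}^\top+(z_{l-1}-z_0)^\top A_{la}\bar Z_{l-1}^\top .$$

By induction, $z_l-z_0$ depends on $x$ only through its projection onto $E$. The orthogonal component of $x$ is centered and independent of that projection. Thus $\hat\beta-Jh_k\in E$, which means that

$$\hat\beta=Jh_k+\sum_{l,a}JA_{la}\bar Z_{l-1}^\top v_{la}\qquad\text{for some }v_{la}\in\mathbb R^N. \tag{4}$$

**2. Freeing the scores.** The other rows satisfy

$$\bar Z_l=\bar Z_{l-1}+\sum_aS_{la}\bar Z_{l-1}V_{la}\qquad\text{for some }S_{la}\in\mathbb R^{N\times N}. \tag{5}$$

Fix $\omega$. We enlarge $\mathcal B_\omega$ by letting the $S_{la}$ and $v_{la}$ be arbitrary, separately for each of the $2rK$ sets of demonstrations. Collect these variables and the shared weights in $\theta\in\mathbb R^q$, where

$$q\le LH(4rKN^2+2w^2).$$

By (5), the sum in (4) is linear in $\bar Z_0$, with coefficients of degree at most $2L$ in $\theta$. The matrix $\bar Z_0$ consists of $P_k$ and data fixed by $\omega$. The term $Jh_k$ cancels in $\Delta_k$. Consequently,

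$$(B_k)_k=\Psi(\theta)\begin{bmatrix}\operatorname{vec}(P_1,\dots,P_K)\\1\end{bmatrix},$$

where $\Psi$ has $Kd'r$ rows, $Kmw+1$ columns and degree at most $2L$.

**3. Applying Lemma 2.** The covariance $T$ of $g$ has each eigenvalue $\lambda_j$ repeated $Kd'$ times. Hence

$$\|T\|=\lambda_1,\qquad \operatorname{tr}T=Kd',\qquad \operatorname{tail}_{Kmw}(T)=Kd'\,\tau(mw/d').$$

The last column of $\Psi$ adds at most $\sqrt{\lambda_1}$ to the bound in Lemma 2. We obtain

$$\Big(\mathbb E\sup_\theta\|\Pi_\theta g\|^2\Big)^{1/2}\le\sqrt{\operatorname{top}_{Kmw}(T)}+C\sqrt{Kd\,\kappa}.$$

Square this, use $\operatorname{top}_{Kmw}(T)\le Kd$ in the cross term, and subtract from $\operatorname{tr}T$:

$$\frac1{Kd}\,\mathbb E\operatorname{dist}(g,\mathcal B_\omega)^2\ge\frac{d'}d\,\tau(mw/d')-C(\sqrt\kappa+\kappa).$$

Lemma 1 proves the theorem when $\kappa\le1$. For $\kappa>1$ it is trivial.

**4. One linear layer.** Let $Y=[X\ \ \mathbf y\ \ 0]$. When $L=1$,

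$$\hat\beta=Jh_k+\sum_aJA_{1a}P_k^\top P_kV_{1a}h_k+\sum_aJA_{1a}Y^\top(YV_{1a}h_k).$$

The first two terms cancel in $\Delta_k$. The last has the form of the sum in (4) with no prompt rows. Steps 2 and 3 therefore apply with $m=0$. ∎

### B.2 Proof of Theorem 2

We omit the task index. Let $U\in\mathbb R^{d\times m}$ hold the top $m$ orthonormal eigenvectors of $\Sigma$. Put $\Pi=UU^\top$ and $S=X^\top X$.

**1. The parameters.** For $t,\ell>0$, let $\nu=1/(1+t)$. The shared weights are

$$A_1=\operatorname{diag}(t\ell^{-2}I,0),\quad V_1=\operatorname{diag}(I,0),\quad A_2=\operatorname{diag}(\nu^2I/n,0),\quad V_2=\operatorname{diag}(-\nu I,1).$$

The prompt is $P=\ell\,[U^\top\ \ v]$ and the prediction head is $h=(\bar h,1)$, where

$$v=\tfrac12\big(1+n(1-t)\ell^{-2}\big)U^\top\mu,\qquad \bar h=\mu-\tfrac12\Pi\mu .$$

**2. The limiting predictor.** The first layer multiplies every feature vector by $T=I+t\Pi+t\ell^{-2}S$ and keeps the labels. The second layer gives

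$$\begin{aligned}
\hat\beta&=T\bar h+\frac{\nu^2}{n}T^2\Big[X^\top\mathbf y+\ell^2Uv-\nu(\ell^2\Pi+S)T\bar h\Big]\\
&=T\bar h+\frac{\nu^2}{n}T^2\Big[X^\top\mathbf y+\frac{n(1-t)}2\Pi\mu-\nu t\,\Pi S\bar h-\nu ST\bar h\Big].
\end{aligned}$$

As $\ell\to\infty$, we have $T\to T_0=I+t\Pi$. Note that $\nu^2T_0^2=\Pi+\nu^2(I-\Pi)$ and $T_0\bar h+\frac{1-t}2\Pi\mu=\mu$. So $\hat\beta$ tends to

$$\mu+\frac1n\big(\Pi+\nu^2(I-\Pi)\big)\big[X^\top\mathbf y-\nu t\,\Pi S\bar h-\nu ST_0\bar h\big].$$

Now let $t\to\infty$. Then $\nu t\to1$ and $\nu T_0\bar h\to\frac12\Pi\mu$, and the limit is

$$\hat\beta_\infty=\mu+\frac1n\Pi X^\top(\mathbf y-X\mu).$$

Both limits are coefficientwise limits of polynomials of bounded degree in $(X,\mathbf y)$. All moments of the data are finite, so the losses of all $K$ tasks converge too.

**3. The loss.** Put $\beta_0=\beta-\mu$. Given $\beta$, the vector $\hat\beta_\infty-\mu$ averages $n$ independent terms $\Pi x_i(x_i^\top\beta_0+\xi_i)$. Each has mean $\Pi\beta_0$ and expected squared norm $m(\|\beta_0\|^2+\sigma^2)+2\|\Pi\beta_0\|^2$. Hence

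$$\mathbb E\|\hat\beta_\infty-\beta\|^2=\operatorname{tail}_m(\Sigma)+\frac{m(\operatorname{tr}\Sigma+\sigma^2)+\operatorname{top}_m(\Sigma)}n .$$

Averaging over the tasks proves the theorem. ∎

### B.3 Proof of Corollary 1

The assumptions give $\kappa\to0$, $n/d\to0$ and $mw/(d-n)\to m$. Theorem 1 yields all the lower bounds. For $L=1$, the upper bound is $\mathcal E\le1$.

For $L\ge2$, let $g_j$ be the columns of $G_k$. The first $m$ terms of $\Sigma_k=\sum_j\lambda_jg_jg_j^\top/d$ have total rank at most $m$. Therefore $\operatorname{tail}_m(\Sigma_k)\le\sum_{j>m}\lambda_j\|g_j\|^2/d$. Theorem 2 gives $\mathcal E\le\tau(m)+(m+1)(1+\sigma^2)/n$. ∎

### B.4 Proof of Proposition 1

Let task $k\in[d]$ have covariance $e_ke_k^\top$ and probability $\pi_k>0$. By Theorem 4 of Chang et al., the fully decoupled loss is

$$\mathcal L_{\rm dec}=1-\sum_k\frac{n\pi_k^2}{(n+1)\pi_k+1}=\sum_k\frac{\pi_k(1+\pi_k)}{(n+1)\pi_k+1}.$$

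Thus $n\mathcal L_{\rm dec}\to d+1$ as $n\to\infty$.

Take zero prompts, $V=I$, and $A=\operatorname{diag}(W,0)$ with $W=\operatorname{diag}(\pi_j^{1/4})$. Take $h_k=\pi_k^{-1/4}e_{d+1}/n$. On task $k$, the predictor $\hat\beta=\pi_k^{-1/4}WX^\top\mathbf y/n$ is unbiased. Its mean squared error is $2/n$ in coordinate $k$, and $\sqrt{\pi_j/\pi_k}/n$ in coordinate $j\ne k$. The overall loss is

$$\frac1n\Big(1+\Big(\sum_k\sqrt{\pi_k}\Big)^2\Big).$$

Choose $\pi_1$ close to $1$, and then $n$ large. The ratio of the two losses approaches $(d+1)/2$. Both losses are continuous in the covariances, so we may finally add a small multiple of $I$ to each. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

The total number of parameters is $q=K(m+1)w+2LHw^2\le K(m+2)w$. For fixed data, the entries of $Z_l$ are polynomials in these parameters. By (1), their degrees satisfy $D_0\le1$ and $D_l\le3D_{l-1}+2$. Including the prediction head, $\hat\beta$ has degree at most $2\cdot3^L$.

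So $\mathcal B_\omega$ is a polynomial image of this degree in dimension $M=Kd'r$, and $q\le M/8$ by hypothesis. For a flat spectrum, $\sqrt r\,g$ is standard Gaussian. Lemma 3 gives

$$\mathbb E\operatorname{dist}(g,\mathcal B_\omega)^2\ge Kd'\exp\Big(-C\,\frac{L(m+2)w}{rd'}\Big).$$

Lemma 1 completes the proof. ∎

### C.2 Proof of Theorem 4

Let $U\in\mathbb R^{d\times s}$ hold the top $s$ orthonormal eigenvectors of $\Sigma$. The network first decodes an approximation $\hat U$, and then runs gradient descent in its range. Put

$$p=\lceil m/2\rceil,\qquad R=\lceil2s/p\rceil\le4\lceil s/m\rceil,\qquad f(u)=2u^2-1.$$

**1. Encoding $U$ in $pd$ numbers.** By Fact 2, $U=\Phi\Theta$ for some $\Theta\in[-\frac12,\frac12]^{2d\times s}$. Divide the entries of $\Theta$, in a fixed way, into $pd$ lists of length $R$, padding with zeros. We encode each list $(t_1,\dots,t_R)$ in one number.

The iterate $f^{\circ b}$ sends $\cos\vartheta$ to $\cos(2^b\vartheta)$. The points $\cos(j\pi2^{-b})$ cut $[-1,1]$ into intervals of length at most $\pi2^{-b}$, and $f^{\circ b}$ maps each interval onto $[-1,1]$. For $b\ge2$, the two end intervals miss $[-\frac12,\frac12]$. Hence every value in $[-1,1]$ has a preimage on each side of $t_i$, within distance $2\pi2^{-b}$.

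Set $v_R=t_R$. Working backward, choose $v_i$ at random between two such preimages of $v_{i+1}$, with conditional mean $t_i$. Then

$$v_i=f^{\circ(i-1)b}(v_1),\qquad |v_i-t_i|\le2\pi2^{-b}.$$

Let $\Theta'$ be the matrix of these approximations. In the order of their generation, the entries of $\Theta'-\Theta$ are martingale differences. For unit vectors $u,u'$, Azuma's inequality gives

$$\Pr\big(u^\top(\Theta'-\Theta)u'>2\pi2^{-b}z\big)\le e^{-z^2/2}.$$

Take a union bound over $1/4$-nets of the two unit spheres, which have at most $9^{2d+s}$ pairs. Since $s\le d$, some outcome has $\|\Theta'-\Theta\|\le C2^{-b}\sqrt d$. Fix that outcome. Then

$$\|\Phi\Theta'-U\|\le C2^{-b}. \tag{6}$$

**2. Layout.** We allocate the columns of $Z$ as follows.

| Columns | Number | Initially on prompt rows | Initially on other rows |
|---|---|---|---|
| Features $\mathsf X$ | $d$ | $0$ | $X$ and $x^\top$ |
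| Label $\mathsf y$ | $1$ | $0$ | $\mathbf y$ and $0$ |
| Decoded features $\mathsf F$ | $s$ | $0$ | $0$ |
| Positions $\mathsf e_0,\dots,\mathsf e_{m-1}$ | $m$ | $I_m$ | $0$ |
| Mean | $d$ | $\mu^\top$ in row $0$ | $0$ |
| Memory | $2p\lceil d/p\rceil\le4d$ | See Step 3 | $0$ |

At most $9d$ columns are used.

Inner products between columns will exclude the query row. A head with $A=ve_i^\top$ and $V=e_je_{j'}^\top$ performs the operation

$$\text{column }j'\ \mathrel{+}=\ \langle\text{column }i,\ \text{column }j\rangle\;Zv. \tag{7}$$

Any prompt entry is the inner product of its column with some $\mathsf e_t$, and $\langle\mathsf e_0,\mathsf e_0\rangle=1$. Taking $Zv$ to be a multiple of $\mathsf e_t$ changes a single prompt entry. Three heads can therefore overwrite a memory entry with any fixed affine function of one inner product. One subtracts the old value, one adds the constant, and one adds the linear term.

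**3. Applying $f$ to all cells in one layer.** Split the memory into $\lceil d/p\rceil$ blocks. Each block stores $p^2$ cells $u_{ij}$, $0\le i,j<p$, in two $m\times p$ matrices $Y,Y'$. For a parameter $\varepsilon>0$, set

$$Y_{i+j,\,i}=\varepsilon^{j^2}u_{ij},\qquad Y'_{i+j,\,j}=\varepsilon^{-2(i+j)j}u_{ij},$$

with all other entries zero. These rows exist because $2p-2\le m-1$. There are at least $pd$ cells in total. Initialize $pd$ of them with the numbers $v_1$ from Step 1, and the rest with zero.

Reading out-of-range cells as zero, we have Strassen's identity

$$\varepsilon^{j^2+2ij}(Y^\top Y')_{ij}=\sum_t\varepsilon^{(t-i-j)^2}u_{i,t-i}\,u_{t-j,j}=u_{ij}^2+O(\varepsilon).$$

By Step 2, one layer can rewrite both copies of every cell according to

$$u_{ij}\leftarrow2\varepsilon^{j^2+2ij}(Y^\top Y')_{ij}-1 .$$

There are at most $4md$ entries to write, so this takes at most $12md$ heads.

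After any fixed number of layers, the cell values are polynomials in $\varepsilon$ and their initial values. At $\varepsilon=0$, these polynomials are the exact iterates of $f$. The error therefore tends to zero with $\varepsilon$, uniformly over initial values in $[-1,1]$.

**4. Reading the cells.** Run Step 3 for $1+(R-1)b$ layers. At the input of layer $1+(i-1)b$, each active cell approximately holds its number $v_i$. Suppose this number represents entry $(a,j)$ of $\Theta$. Use one head (7) to add the cell's value times $\mathsf X\Phi e_a$ to column $j$ of $\mathsf F$. This takes at most $md$ heads per layer.

In the first layer, also use $d$ heads to subtract $\mathsf X\mu$ from $\mathsf y$. No layer uses more than $14md$ heads.

We now have $\mathsf F=\mathsf X\hat U$ for a matrix $\hat U$ that does not depend on the data. By (6) and the uniform convergence in Step 3, we can fix $\varepsilon$, independently of the task, so that

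$$\|\hat U-U\|\le\delta:=C2^{-b}.$$

For $C_1$ large, $\delta\le1/100$. The columns $\mathsf X,\mathsf y,\mathsf F$ still vanish on the prompt rows.

**5. Gradient descent.** Each of the next $b$ layers uses $s$ heads to perform

$$\mathsf y\leftarrow\mathsf y-\frac1n\sum_{j\le s}\langle\mathsf F_j,\mathsf y\rangle\,\mathsf F_j .$$

Let $F=X\hat U$, and define

$$\alpha_0=0,\qquad \alpha_{t+1}=\alpha_t+F^\top(\mathbf y-X\mu-F\alpha_t)/n .$$

By induction, after $t$ such layers the label column holds $\mathbf y-X\mu-F\alpha_t$ on the demonstrations and $-x^\top(\mu+\hat U\alpha_t)$ on the query. The prediction head $h=-e_{d+1}$ gives $\hat\beta=\mu+\hat U\alpha_b$. The depth used is $Rb+1\le5b\lceil s/m\rceil$.

**6. The loss.** Write $\beta-\mu=\hat U\alpha+\beta_\perp$, with $\hat U^\top\beta_\perp=0$. Each column of $U$ is within $\delta$ of the range of $\hat U$, and the singular values of $\hat U$ lie in $[\frac12,2]$. Hence

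$$\mathbb E\|\beta_\perp\|^2\le\operatorname{tail}_s(\Sigma)+\delta^2\operatorname{top}_s(\Sigma),\qquad \mathbb E\|\alpha\|^2\le4\operatorname{top}_s(\Sigma). \tag{8}$$

Condition on $\beta$. Then $\mathbf y-X\mu=F\alpha+\xi'$, where $\xi'=X\beta_\perp+\xi$ is independent of $F$ and has law $\mathcal N(0,(\|\beta_\perp\|^2+\sigma^2)I)$. With $S=F^\top F/n$,

$$\alpha_b-\alpha=-(I-S)^b\alpha+\sum_{t<b}(I-S)^tF^\top\xi'/n .$$

Let $\gamma=\|I-S\|$. We can write $F=G(\hat U^\top\hat U)^{1/2}$ with $G$ standard Gaussian, so $\gamma\le3\delta+2\|G^\top G/n-I\|$. Fact 3 with $u=2b$, together with $n\ge C_1(s+b)$, gives $\mathbb E\gamma^j\le2^{-j}$ for all $j\le2b$. Therefore

$$\begin{aligned}
\mathbb E\big[\|\alpha_b-\alpha\|^2\mid\beta\big]&\le4^{-b}\|\alpha\|^2+\frac sn(\|\beta_\perp\|^2+\sigma^2)\,\mathbb E\Big[(1+\gamma)\Big(\sum_{t<b}\gamma^t\Big)^2\Big]\\
&\le4^{-b}\|\alpha\|^2+\frac{6s}n(\|\beta_\perp\|^2+\sigma^2).
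\end{aligned}$$

Finally, $\|\hat\beta-\beta\|^2\le\|\beta_\perp\|^2+4\|\alpha_b-\alpha\|^2$. Substituting (8), and using $s\le n$ and $\delta=C2^{-b}$, proves the theorem. ∎

### C.3 Proof of Corollary 2

For $w=9d$, $n\le d/2$ and $1\le m\le r/432$, the hypotheses of Theorem 3 hold. This gives the lower bound.

For the upper bound, fix an integer $b_0\ge C_1$ such that $C_14^{-b}\le2^{-b}$ for all $b\ge b_0$. Assume $L\ge10b_0$, and let $\Sigma$ have rank at most $r$.

**1. The case $mL/r\ge10b_0$.** Take $s=r$ and $b=\lfloor mL/(10r)\rfloor$. Since $m\le r$, we have $5b\lceil r/m\rceil\le L$. Theorem 4 bounds the loss by

$$2^{-b}\operatorname{tr}\Sigma\le2^{-mL/(20r)}\operatorname{tr}\Sigma .$$

**2. The case $mL/r<10b_0$.** Take $b=b_0$ and $s=m\lfloor L/(10b_0)\rfloor$. Then $mL/(20b_0)\le s<r$, and $\operatorname{top}_s(\Sigma)\ge(s/r)\operatorname{tr}\Sigma$. For $n\ge4C_1r$, Theorem 4 bounds the loss by

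$$\operatorname{tr}\Sigma-\tfrac12\operatorname{top}_s(\Sigma)+\frac{s}{4r}\operatorname{tr}\Sigma\ \le\ \Big(1-\frac s{4r}\Big)\operatorname{tr}\Sigma\ \le\ e^{-mL/(80b_0r)}\operatorname{tr}\Sigma .$$

In both cases, the conditions on $n$ follow from $n\ge C(r+mL/r)$. The weights do not depend on the task, so we may average over the family and use $\mathbb E\operatorname{tr}\Sigma_k=1$. ∎
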